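# Adapting to Growth in Private Optimization with a Single Loop

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Asi, Levy and Duchi that private stochastic convex optimization can adapt to an unknown growth exponent $\kappa$, with high probability and under both pure and approximate differential privacy. Their proof places a localization algorithm inside a restart scheme and relies on the Feldman–Vondrák generalization theorem. We show that neither the restarts nor that theorem is needed. One sequence of noisy proximal steps with halving step sizes attains the same rates, and its analysis uses only strong convexity and McDiarmid's inequality.

## 1 Introduction

In stochastic convex optimization (SCO), we receive $n$ independent samples from a distribution $P$ and seek to

$$
\underset{x\in\mathcal X}{\text{minimize}}\quad f(x):=\mathbb E_{S\sim P}[F(x;S)], \tag{1}
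$$

where $\mathcal X\subset\mathbb R^d$ is convex and each loss $F(\cdot;s)$ is convex and $L$-Lipschitz. The cost of solving (1) under $(\varepsilon,\delta)$-differential privacy (DP) depends on how quickly $f$ rises away from its minimizer $x^\star$.

Suppose that $f(x)-f(x^\star)\ge\frac\lambda\kappa\|x-x^\star\|^\kappa$, and that the algorithm knows neither $\lambda$ nor $\kappa$, only a bound $\kappa\ge\underline\kappa>1$. The main result of Asi, Levy and Duchi [1, Theorems 2 and 3] is an efficient private algorithm whose output satisfies, with probability $1-\beta$,

$$
f(\hat x)-f(x^\star)\le\frac1{\lambda^{\frac1{\kappa-1}}}\,\widetilde O\left(\frac{L\sqrt{\log(1/\beta)}}{\sqrt n}+\frac{L\,d_\delta\log(1/\beta)}{n\varepsilon(\underline\kappa-1)}\right)^{\frac\kappa{\kappa-1}}. \tag{2}
$$

Here $\beta\le1/(n+d)$, and $d_\delta$ equals $d$ if $\delta=0$ and $\sqrt{d\log(1/\delta)}$ otherwise.

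Their proof has three layers. The generalization theorem of Feldman and Vondrák [10] bounds the loss of a regularized empirical minimizer. A localization loop turns this into a private method for general convex losses. An outer loop then restarts that method on shrinking balls.

We obtain (2) from the localization loop alone, using two observations.

1. We only need the *distance* from each iterate to the corresponding population proximal point. McDiarmid's inequality controls this distance at the right scale, so no high-probability generalization theorem is required.
2. Each population proximal point is nearly optimal on a ball around the previous one, and the radii of these balls halve. This is the guarantee that [1] obtains from an entire restart. The algorithm never has to compute these points or balls.

Theorem 1 gives (2) for every fixed $\underline\kappa$, with a dependence on $\underline\kappa$ no worse than the proof in [1] provides. Appendix A contains its complete proof. A separate supplement, Theorem 2, makes (2) uniform as $\underline\kappa\to1$, which the proof in [1] does not do. We do not revisit the lower bounds of [1] or its results on the inverse sensitivity mechanism.

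### 1.1 Related work

Private localization is due to Feldman, Koren and Talwar [9]. Our algorithm is essentially their phased empirical risk minimization, which is also the inner routine of [1], with different parameters. Adapting to growth by halving a radius, and then showing that the late rounds do little harm, goes back to Juditsky and Nesterov [11] and underlies the outer loop of [1]. Our deterministic argument is a short form of that idea.

Xu, Lin and Yang [18] use proximal subproblems with halving parameters under growth. Su, Hu and Wang [17] give a private version for known $\kappa$, as well as adaptive methods with guarantees in expectation. These private methods also run localization inside an outer loop.

Comparing iterates with population proximal points is the approach of Davis, Drusvyatskiy, Xiao and Zhang [6] and, under privacy, of Asi, Liu and Tian [2] and Lowy [13]. They treat convex or strongly convex objectives and obtain high confidence by aggregating repeated runs.

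Lemma 2 below is known. It combines the stability argument of [3, 16] with McDiarmid's inequality, as in Davis and Drusvyatskiy [5, Section 4], and we include its proof. The bound of [10] has since been sharpened [4, 15], but we need none of these results. Our contribution is to show that the elementary distance estimate makes one localization loop adaptive.

## 2 Preliminaries

**Notation.** We write $\|\cdot\|$ for the Euclidean norm, $\Pi$ for projection onto $\mathcal X$, and $f^\star=f(x^\star)$. For a batch $\mathcal B=(s_1,\dots,s_m)$, let $f_{\mathcal B}=\frac1m\sum_jF(\cdot;s_j)$. For a continuous convex $g$ and $\eta>0$, let

$$
\operatorname{prox}_{\eta g}(y)=\operatorname*{argmin}_{x\in\mathcal X}\Big\{g(x)+\frac1{2\eta}\|x-y\|^2\Big\}.
$$

**Assumptions.** The set $\mathcal X$ is closed and convex with diameter $D\in(0,\infty)$. Each $F(\cdot;s)$ is convex and $L$-Lipschitz on $\mathcal X$. We take $n\ge2$ and $\beta\le1/(n+d)$, so that $\log(1/\beta)\ge1$. Growth is required only of the population loss.

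**Assumption 1** ($\kappa$-growth). For some $\lambda>0$ and $\kappa>1$, every $x\in\mathcal X$ satisfies $f(x)-f^\star\ge\frac\lambda\kappa\|x-x^\star\|^\kappa$.

**Concentration.** We use McDiarmid's inequality [14]. If a function $\phi$ of $m$ independent variables changes by at most $c$ when any one variable changes, then $\Pr(\phi>\mathbb E\phi+c\sqrt{mt/2})\le e^{-t}$ for all $t>0$.

**Differential privacy.** An algorithm $\mathsf A$ is $(\varepsilon,\delta)$-DP if $\Pr(\mathsf A(\mathcal S)\in E)\le e^\varepsilon\Pr(\mathsf A(\mathcal S')\in E)+\delta$ for every event $E$ and all datasets $\mathcal S,\mathcal S'$ differing in one entry.

For $\delta=0$ we allow any $\varepsilon>0$. For $\delta>0$ we work in the usual range of the Gaussian mechanism, $\delta\le1/2$ and $\varepsilon\le2\log(1/\delta)$. Such a restriction is implicit in [1], which quotes this mechanism from a result for $\varepsilon<1$ [8, Theorem A.1]. The next lemma collects the standard facts about the noise.

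**Lemma 1** (Laplace and Gaussian mechanisms). *Let $Z\in\mathbb R^d$ have independent coordinates, Laplace with scale $\sqrt d/\varepsilon$ if $\delta=0$ and $\mathsf N(0,4\log(1/\delta)/\varepsilon^2)$ otherwise. If changing one sample moves $h(\mathcal S)\in\mathbb R^d$ by at most $\Delta$, then $h(\mathcal S)+\Delta Z$ is $(\varepsilon,\delta)$-DP. Moreover, for $\ell\ge1$,*

$$
\Pr\big(\|Z\|>5d_\delta\ell/\varepsilon\big)\le de^{-3\ell}.
$$

## 3 A single-loop algorithm with optimal rates

We first bound the error of one proximal step, and then chain such steps together. The proofs are in the appendices.

### 3.1 High-probability guarantees for one proximal step

The same sensitivity bound yields both privacy and accuracy.

**Lemma 2.** *Fix $y\in\mathcal X$ and $\eta>0$. For a batch $\mathcal B$ of size $m$, let $\hat p=\operatorname{prox}_{\eta f_{\mathcal B}}(y)$ and $p=\operatorname{prox}_{\eta f}(y)$.*

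*(a) Changing one sample of $\mathcal B$ moves $\hat p$ by at most $2\eta L/m$.*

*(b) If $\mathcal B\sim P^m$ and $\ell\ge1$, then $\Pr\big(\|\hat p-p\|>4\eta L\sqrt{\ell/m}\big)\le e^{-3\ell}$.*

### 3.2 An algorithm for DP-SCO with growth

Put $\ell=\log(1/\beta)$. By Lemmas 1 and 2, a private proximal step of size $\eta$ lands, with high probability, within $\eta\rho$ of the population step, where

$$
\rho:=L\left(4\sqrt{\frac\ell m}+\frac{10\,d_\delta\,\ell}{m\varepsilon}\right). \tag{3}
$$

The algorithm halves this distance in every round.

> **Algorithm 1: Noisy proximal steps**
>
> **Input:** $n$ samples, a point $x_0\in\mathcal X$, a radius $R$, a number of rounds $T\le n$, and $\varepsilon,\delta,\beta$.
>
> 1. Form disjoint batches $\mathcal B_1,\dots,\mathcal B_T$ of size $m=\lfloor n/T\rfloor$, and define $\rho$ by (3).
> 2. For $i=1,\dots,T$, set $\eta_i=2^{-i}R/\rho$, draw fresh noise $Z_i$ as in Lemma 1, and let
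> $$x_i=\Pi\Big(\operatorname{prox}_{\eta_if_{\mathcal B_i}}(x_{i-1})+\frac{2\eta_iL}{m}Z_i\Big).$$
> 3. Return $x_T$.

Its guarantee involves the radius $r_\star:=(8\kappa\rho/\lambda)^{1/(\kappa-1)}$, which appears only in the analysis.

**Proposition 1.** *Algorithm 1 is $(\varepsilon,\delta)$-DP. Under Assumption 1, if $x_0$ is a fixed point with $\|x_0-x^\star\|\le R$, then with probability at least $1-\beta$,*

$$
f(x_T)-f^\star\le16\rho r_\star+2^{1-T}LR.
$$

Taking enough rounds to absorb the second term gives the main theorem.

**Theorem 1.** *Let Assumption 1 hold with $\kappa\ge\underline\kappa>1$. Run Algorithm 1 from any $x_0\in\mathcal X$ with $R=D$ and $T=\big\lceil\frac{\underline\kappa}{\underline\kappa-1}\log_2n\big\rceil$, or return $x_0$ if $T>n$. The output $\hat x$ is $(\varepsilon,\delta)$-DP, and with probability at least $1-\beta$,*

$$
f(\hat x)-f^\star\le\frac1{\lambda^{\frac1{\kappa-1}}}\left[CL\left(\sqrt{\frac{T\log(1/\beta)}n}+\frac{T\,d_\delta\log(1/\beta)}{n\varepsilon}\right)\right]^{\frac\kappa{\kappa-1}},
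$$

*where $C$ is a universal constant.*

*Sketch of the proof.* Let $p_i$ be the population proximal point of round $i$, and let $r_i=2^{-i}R$. Then $f(p_{i+1})$ exceeds the minimum of $f$ on the ball of radius $r_i$ about $p_i$ by at most $4\rho r_i$. Consider the last of these balls that contains $x^\star$. The errors from that round on form a geometric series, and growth forces the next radius to be below $r_\star$.

Each round solves one strongly convex empirical problem over $\mathcal X$. As in [1], we state the algorithm with exact solutions. A deterministic solver accurate to distance $\eta_iL/m$ also suffices, and the subgradient method reaches this accuracy in $O(m^2)$ passes over the batch. The sensitivity then at most doubles, so the proof applies after doubling the noise and $\rho$.

### 3.3 Growth exponents tending to one

The statistical term of Theorem 1 contains $\sqrt T$, and hence a factor $(\underline\kappa-1)^{-1/2}$ that (2) does not display. The proof in [1] incurs the same factor, because each of its epochs uses only $n/T$ samples. This is immaterial for fixed $\underline\kappa$. For completeness, we show that reusing the data removes the factor.

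**Theorem 2.** *Let Assumption 1 hold with $\kappa\ge\underline\kappa$, where $1+1/n\le\underline\kappa\le2$. There is an $(\varepsilon,\delta)$-DP algorithm, not depending on $\lambda$ or $\kappa$, that calls Algorithm 1 $O(\log n/(\underline\kappa-1))$ times and satisfies (2) with probability at least $1-\beta$. Here $\widetilde O$ hides only a universal constant and a fixed power of $\log(nd)$.*

For smaller $\underline\kappa$, the algorithm of [1] would have more epochs than samples. For $\underline\kappa\ge2$, Theorem 1 gives (2) uniformly with $\underline\kappa-1$ replaced by $1$. No algorithm can make the privacy term vanish as $\underline\kappa\to\infty$; see the end of Appendix B.

## Discussion

A localization loop passes through every distance scale, including the scale $r_\star$ at which the growth of $f$ meets the estimation error. Later rounds raise the loss by only $O(\rho r_\star)$, so the loop does not need to detect that scale. The utility argument uses the data only through the distance bound (5) below. It therefore applies to any private proximal solver with such a bound, which suggests combining it with the heavy-tailed solvers of [2, 13].

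## A Proofs for the main theorem

### A.1 Proof of Lemma 1

Consider shifting $Z$ by a vector $v$ with $\|v\|\le1$. The Laplace density changes by a factor of at most $\exp(\varepsilon\|v\|_1/\sqrt d)\le e^\varepsilon$. In the Gaussian case, the log-likelihood ratio has law $\mathsf N(\mu^2/2,\mu^2)$ with $\mu\le\varepsilon/(2\sqrt{\log(1/\delta)})$. With probability at least $1-\delta$, it is at most

$$
\mu^2/2+\mu\sqrt{2\log(1/\delta)}\le\varepsilon/4+\varepsilon/\sqrt2<\varepsilon.
$$

This proves privacy. In absolute value, a Laplace variable exceeds $3\ell$ times its scale with probability $e^{-3\ell}$, and a Gaussian exceeds $\sqrt{6\ell}$ standard deviations with at most that probability. A union bound over the coordinates gives the tail bound. ∎

### A.2 Proof of Lemma 2

Let $u=\operatorname{prox}_{\eta g}(y)$ and $v=\operatorname{prox}_{\eta h}(y)$. Both proximal objectives are $1/\eta$-strongly convex, so each exceeds its minimum by at least $\|u-v\|^2/(2\eta)$ at the other's minimizer. Adding the two inequalities cancels the quadratic terms and gives

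$$
\|u-v\|^2\le\eta\big[(g-h)(v)-(g-h)(u)\big]. \tag{4}
$$

If $g$ and $h$ are the empirical losses of batches differing in one sample, then $g-h$ is $2L/m$-Lipschitz. Thus (4) gives (a).

For (b), write $\mathcal B=(S_1,\dots,S_m)$, and let $\hat p^{(j)}$ be the proximal point obtained after replacing $S_j$ with an independent copy. It has the same law as $\hat p$ and is independent of $S_j$. By (a),

$$
\mathbb Ef(\hat p)=\mathbb EF(\hat p^{(j)};S_j)\le\mathbb EF(\hat p;S_j)+2\eta L^2/m.
$$

Averaging over $j$ gives $\mathbb E(f-f_{\mathcal B})(\hat p)\le2\eta L^2/m$. Also $\mathbb E(f-f_{\mathcal B})(p)=0$, since $p$ is deterministic. Hence (4), with $g=f$ and $h=f_{\mathcal B}$, yields

$$
\mathbb E\|\hat p-p\|^2\le2\eta^2L^2/m.
$$

By (a), McDiarmid's inequality applies to $\|\hat p-p\|$ with $c=2\eta L/m$. So with probability at least $1-e^{-3\ell}$,

$$
\|\hat p-p\|\le\eta L\sqrt{2/m}+\eta L\sqrt{6\ell/m}\le4\eta L\sqrt{\ell/m}.\qquad∎
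$$

### A.3 Proof of Proposition 1

**Privacy.** A changed sample lies in at most one batch $\mathcal B_i$, and the iterates before $x_i$ do not depend on it. Given those iterates, $x_i$ is $(\varepsilon,\delta)$-DP by Lemmas 1 and 2(a). The later rounds are post-processing.

**Utility.** Let $r_i=2^{-i}R$, $p_0=x_0$ and $p_i=\operatorname{prox}_{\eta_if}(x_{i-1})$. The batch $\mathcal B_i$ is independent of $x_{i-1}$, so Lemmas 1 and 2(b) apply conditionally on $x_{i-1}$. Projection does not increase the distance to $p_i\in\mathcal X$. Therefore, except with probability $T(d+1)\beta^3\le\beta$,

$$
\|x_i-p_i\|\le r_i\qquad\text{for all }0\le i\le T, \tag{5}
$$

where we used $\eta_i\rho=r_i$. The rest of the proof is deterministic and assumes (5).

Let $i<T$ and $u\in\mathcal X$. The definition of $p_{i+1}$ gives $f(p_{i+1})\le f(u)+\|u-x_i\|^2/(2\eta_{i+1})$. Since $2\eta_{i+1}=r_i/\rho$, it follows from (5) that

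$$
\|u-p_i\|\le r_i\quad\Longrightarrow\quad f(p_{i+1})\le f(u)+4\rho r_i. \tag{6}
$$

Next, $8\rho r\le\frac\lambda\kappa r^\kappa$ for all $r\ge r_\star$. Assumption 1 therefore gives

$$
r\ge r_\star\ \text{ and }\ f(x)-f^\star\le8\rho r\quad\Longrightarrow\quad\|x-x^\star\|\le r. \tag{7}
$$

Let $j$ be the last index in $\{0,\dots,T\}$ with $\|p_j-x^\star\|\le r_j$. It exists because $0$ is such an index. If $j=T$, then $f(x_T)-f^\star\le2Lr_T$ and we are done.

Otherwise, (6) with $u=x^\star$ gives $f(p_{j+1})-f^\star\le4\rho r_j=8\rho r_{j+1}$. Since $\|p_{j+1}-x^\star\|>r_{j+1}$, (7) forces $r_{j+1}<r_\star$. Applying (6) with $u=p_i$ for $j<i<T$, we obtain

$$
f(p_T)-f^\star\le4\rho\sum_{i=j}^{T-1}r_i\le16\rho r_{j+1}\le16\rho r_\star.
$$

Finally, $f(x_T)\le f(p_T)+Lr_T$ by (5). ∎

### A.4 Proof of Theorem 1

Growth and Lipschitz continuity give $\frac\lambda\kappa\|x-x^\star\|^\kappa\le L\|x-x^\star\|$. Since $\kappa^{1/(\kappa-1)}\le e$, every $x\in\mathcal X$ satisfies

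$$
\|x-x^\star\|\le(\kappa L/\lambda)^{\frac1{\kappa-1}}\quad\text{and}\quad f(x)-f^\star\le e\,\lambda^{-\frac1{\kappa-1}}L^{\frac\kappa{\kappa-1}}. \tag{8}
$$

This settles the case $T>n$. For $T\le n$, (3) and (8) give

$$
L\le n\rho\quad\text{and}\quad D\le2n^{\frac1{\kappa-1}}r_\star. \tag{9}
$$

As $2^T\ge n^{\kappa/(\kappa-1)}$, we get $2^{1-T}LD\le4\rho r_\star$. Proposition 1 now gives privacy and, with probability at least $1-\beta$,

$$
f(x_T)-f^\star\le20\rho r_\star\le7\,\lambda^{-\frac1{\kappa-1}}(8\rho)^{\frac\kappa{\kappa-1}}.
$$

Substituting $m\ge n/(2T)$ in (3) completes the proof. ∎

*Remark.* With no growth assumption (the case $\kappa=\infty$), (7) and (9) hold trivially with $r_\star=D$. The same run then has excess loss at most $20\rho D$. Taking $T=\lceil\log_2n\rceil$ recovers the general convex bounds of [1, Propositions 1 and 2].

## B Proofs for Section 3.3

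Theorem 1 does not depend on this appendix. To prove Theorem 2, we call Algorithm 1 repeatedly on the same data. Perturbing each starting point lets us compare it with one that is independent of the data, as in adaptive data analysis [7]. A rule in the style of Lepski [12] selects the output.

**The algorithm.** Set

$$
J=\Big\lceil\Big(2+\frac1{\underline\kappa-1}\Big)\log_2n\Big\rceil,\qquad T=\lceil\log_2(5dn^3)\rceil,\qquad t_k=2^{-k}nD.
$$

Every call uses $T$ rounds and the parameters $(\varepsilon/J,\delta/J,\beta')$, where $\beta'=\beta/(6J)$. Let $\ell$, $\rho$ and $r_\star$ correspond to these parameters. Since $J=O(n\log n)$, we have $\ell=O(\log(1/\beta))$ and $d_{\delta/J}=O(d_\delta\sqrt{\log n})$.

If $T\ell>n$, then any point satisfies (2) by (8), so assume $T\ell\le n$. Then $\rho$ is bounded by the $\widetilde O(\cdot)$ expression in (2), uniformly in $\underline\kappa$. It therefore suffices to reach excess loss $48\rho r_\star$.

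Fix $y_0\in\mathcal X$. For $k=1,\dots,J$, let $a_k=nt_{k-1}$ and draw $W_k$ with independent Laplace coordinates of scale $\sqrt d$. Let $y_k$ be the output of Algorithm 1 started at $\Pi(y_{k-1}+a_kW_k)$ with radius $R_k=5d\ell a_k$. Return $y_{\hat k}$, where $\hat k$ is the first $k\in\{0,\dots,J-1\}$ with $\|y_{k+1}-y_k\|>2t_k$, or $J$ if there is none.

Privacy parameters add under adaptive composition [8], so this procedure is $(\varepsilon,\delta)$-DP.

**Accuracy of the early calls.** Let $K$ be the first index with $nt_K\le4r_\star$. By (9), $K\le J$. We claim that with probability at least $1-\beta$, every $k\le K$ satisfies

$$
f(y_k)-f^\star\le8\rho\max\{t_k,4r_\star\}\quad\text{and}\quad\|y_k-x^\star\|\le\max\{t_k,4r_\star\}. \tag{10}
$$

The second inequality follows from the first by (7). The first holds for $k=0$ because $LD\le\rho t_0$.

Fix $1\le k\le K$, and consider an ideal call started at $\Pi(x^\star+a_kW_k)$. This point is independent of the data. By Lemma 1, it lies within $R_k$ of $x^\star$ except with probability $\beta'$. Using $L\le n\rho$ and $\ell\le n$, our choice of $T$ gives $2^{1-T}LR_k\le4\rho t_k$. By Proposition 1, the ideal call violates (10) with probability at most $2\beta'$.

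Now condition on the data and on $y_{k-1}$. If (10) holds at $k-1$, then $\|y_{k-1}-x^\star\|\le a_k$, because $k-1<K$. The density of $y_{k-1}+a_kW_k$ is then at most $e$ times that of $x^\star+a_kW_k$. So the conditional failure probability of the actual call is at most $e$ times that of the ideal call on the same data.

Taking expectations, (10) first fails at $k$ with probability at most $2e\beta'\le\beta/J$. A union bound proves the claim.

**Accuracy of the output.** Assume (10) for all $k\le K$.

If $\hat k<K$, then $y_{\hat k}$ and $y_{\hat k+1}$ both lie within $\max\{t_{\hat k},4r_\star\}$ of $x^\star$, yet they are more than $2t_{\hat k}$ apart. Hence $t_{\hat k}<4r_\star$, and (10) bounds the excess loss by $32\rho r_\star$.

If $\hat k\ge K$, then $\|y_{\hat k}-y_K\|\le\sum_{k\ge K}2t_k=4t_K$. Using $L\le n\rho$ and $nt_K\le4r_\star$,

$$
f(y_{\hat k})-f^\star\le32\rho r_\star+4Lt_K\le48\rho r_\star.\qquad∎
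$$

*Remark.* The bound (2) cannot be uniform as $\underline\kappa\to\infty$. Take $\mathcal X=[-1,1]$ and $F(x;s)=sx$, and let $P$ be a point mass at $1$ or at $-1$. Both instances satisfy Assumption 1 for every $\kappa>1$, with $\lambda^{-1/(\kappa-1)}=2$. For $\varepsilon=1/n$ and $\delta=0$, the two output laws of a private algorithm agree within a factor $e$. On one instance the excess loss is therefore at least $1$ with probability at least $1/(1+e)$. With $\beta=1/(n+1)$, a uniform version of (2) would instead give $\widetilde O(n^{-1/2})$.
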